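\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand\phi{\varphi}
\renewcommand\epsilon{\varepsilon}
\renewcommand\theta{\vartheta}
\newcommand\R{\mathbb{R}}
\newcommand\Q{\mathbb{Q}}
\newcommand\Z{\mathbb{Z}}
\newcommand\Sp{\mathbb{S}_+}
\DeclareMathOperator\conv{conv}
\DeclareMathOperator\xc{xc}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\inte{int}
\DeclareMathOperator\prk{rk_{psd}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Prop}[equation]{Proposition}
\newtheorem{Lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{Ex}[equation]{Example}
\newtheorem{Rem}[equation]{Remark}

\begin{document}
\title[The Size of Convex Hulls of Projections of Spectrahedra]
{On the Size of the Convex Hull of finitely many Projections of Spectrahedra}
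\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The size of a projection of a spectrahedron is the smallest matrix size
needed to describe it. By a theorem of Netzer and Sinn, the convex hull of
$t$ sets of sizes $k_1,\ldots,k_t$ has finite size. We show that the worst
case is exactly $k_1+\cdots+k_t+t+1$ for $t\geq2$. For large $k_i$ this is
attained asymptotically already in $\R^{10}$, uniformly in $t$. In the
plane, by contrast, the convex hull of $t$ sets of bounded size has size
$O(\sqrt t\log^4t)$. The sets need not be closed or bounded.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Sp^m$ be the cone of real positive semidefinite $m\times m$ matrices.
Its intersection with an affine space $L$ is a \textit{spectrahedron}, and
the image
$$S=\pi(L\cap\Sp^m)\subseteq\R^n$$
under an affine map is a \textit{projection of a spectrahedron}. The smallest
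$m\geq1$ for which $S$ can be written in this way is the \textit{size}
$\xc(S)$, also known as the semidefinite extension complexity. Not every
convex semialgebraic set has finite size \cite{Sch}. For a survey we refer to
\cite{FGPST}.

Netzer and Sinn \cite{NS} proved that $\conv(S_1\cup\cdots\cup S_t)$ has
finite size if all $S_i$ do. For bounded sets this is due to Helton and Nie
\cite[Theorem 2.2]{HN}, whose construction parallels that of Balas
\cite{Bal} for polyhedra. Let $m_n(k_1,\ldots,k_t)$ be the largest size of
such a convex hull, over all nonempty $S_i\subseteq\R^n$ with
$\xc(S_i)\leq k_i$. The proof in \cite{NS} gives
$m_n(k_1,\ldots,k_t)\leq\sum_ik_i+2t(n+1)$. We prove three statements.
\begin{itemize}
\item One has $m_n(k_1,\ldots,k_t)\leq\sum_ik_i+t+1$, with equality for
$t\geq2$ and large $n$ (Theorem \ref{thm:exact}).
\item For every $n\geq10$ one has $m_n(k_1,\ldots,k_t)=(1+o(1))\sum_ik_i$ as
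$\min_ik_i\to\infty$, uniformly in $t$ (Theorem \ref{thm:ten}).
\item For $t$ sets in the plane, $m_2(k,\ldots,k)=O_k(\sqrt t\log^4t)$
(Theorem \ref{thm:plane}).
\end{itemize}

The closest earlier results concern polytopes. A generic polytope with $t$
vertices in $\R^n$ has size at least $(nt)^{1/4}$ \cite[Theorem 2.1]{GRT}.
We know of no earlier lower bound of higher order in $t$, for fixed $n$ and
bounded $k_i$. Conforti, Di Summa and Faenza \cite{CDF} show that the
construction of Balas is optimal in another sense, namely in the number of
additional variables as the dimension grows. Shitov \cite{Shi} showed that
the convex hull of $t$ \textit{points} in the plane is a projection of a
polytope with $O(t^{2/3})$ facets, and Kwan, Sauermann and Zhao \cite{KSZ}
obtained $O(\sqrt t)$ for points on a circle; see also \cite{BHKL}. For
general curved sets, even for ellipses, we know of no earlier sublinear bound.

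We do not determine the order of growth for $3\leq n\leq9$, nor the exact
exponent in the plane, which lies between $1/4$ and $1/2$.

\section{Results}

We write $\langle X,Y\rangle=\tr(XY)$ and use the Frobenius norm for
matrices. Size is subadditive under intersections, and does not increase
under affine images or affine sections. In a representation of minimal size
we can assume that $L$ contains a positive definite matrix. Semidefinite
duality \cite{BN} then provides, for every affine function $\ell$ bounded
below on $S$, a matrix $Y\succeq0$ with
\begin{equation}\label{eq:dual}
\ell(\pi(X))=\langle X,Y\rangle+\inf\nolimits_S\ell\qquad(X\in L).
\end{equation}
Standard facts on semialgebraic sets, such as the existence of semialgebraic
selections, are used without further comment \cite{BCR}.

\subsection*{Arbitrary dimension}

\begin{Prop}\label{prop:upper}
Let $S_1,\ldots,S_t\subseteq\R^n$ be nonempty with $\xc(S_i)\leq k_i$. Then
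the conic hull and the convex hull of their union have size at most
$\sum_ik_i+t+1$.
\end{Prop}

\begin{proof}
Write $S_i=\{a_i+\pi_i(X)\mid X\in A_i+V_i,\ X\succeq0\}$ with linear maps
$\pi_i$ and linear spaces $V_i$. Consider the conditions
$$X_i\in\lambda_iA_i+V_i,\qquad X_i\succeq0,\qquad\xi_i=\tr X_i,\qquad
\begin{pmatrix}\diag(\lambda_1,\ldots,\lambda_t)&\xi\\ \xi^T&r\end{pmatrix}
\succeq0.$$
All variables are entries of one block diagonal matrix of size at most
$\sum_ik_i+t+1$. The last condition holds for some $r$ if and only if all
$\lambda_i\geq0$, and $\xi_i=0$ whenever $\lambda_i=0$.

For $\lambda_i>0$ the vector $\lambda_ia_i+\pi_i(X_i)$ ranges over
$\lambda_iS_i$. The same is true for $\lambda_i=0$, since then $X_i=0$. So
the sum of these vectors ranges over the conic hull. Adding the equation
$\sum_i\lambda_i=1$ gives the convex hull.
\end{proof}

\begin{Rem}\label{rem:open}
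Using an unbounded variable $r$ to control the case $\lambda_i=0$ is the idea
of \cite{NS}. Here it is applied to traces instead of coordinates, and to all
sets at once. If $t=2$ and we replace $\xi_1=\tr X_1$ by $\xi_1=1$, we see
that
$$[S_1,S_2):=\{\lambda a+(1-\lambda)b\mid a\in S_1,\ b\in S_2,\
0<\lambda\leq1\}$$
has size at most $k_1+k_2+3$. See \cite{Net} for related constructions.
\end{Rem}

The next proof refines the well-known lower bound by chains of faces
\cite{FGPST}.

\begin{Thm}\label{thm:exact}
We have $m_n(k_1,\ldots,k_t)\leq\sum_ik_i+t+1$, with equality if $t\geq2$ and
$n\geq\sum_ik_i+t-1$.
\end{Thm}

\begin{proof}
Only the equality remains to be shown. Put $N=t+\sum_ik_i$ and use
coordinates $(\lambda,x_1,\ldots,x_t)$ on
$\R^N=\R^t\times\R^{k_1}\times\cdots\times\R^{k_t}$. Let $S_i$ be given by
$\lambda=e_i$, $x_i\geq0$ and $x_j=0$ for $j\neq i$. Then $\xc(S_i)\leq k_i$,
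and the convex hull
$$C=\Big\{(\lambda,x)\geq0\ \Big|\ \sum\nolimits_i\lambda_i=1,\ x_i=0
\text{ whenever }\lambda_i=0\Big\}$$
lies in a hyperplane. Suppose $C=\pi(Q)$ with $Q=L\cap\Sp^m$.

Setting all but the first $j$ coordinates to zero gives nonempty faces
$F_1\subsetneq\cdots\subsetneq F_N$ of $C$. Their preimages are faces
$Q_1\subsetneq\cdots\subsetneq Q_N$ of $Q$. A face of $Q$ consists of all
matrices in $Q$ whose range lies in that of a relative interior point of the
face. So the maximal ranks $r_j$ on $Q_j$ satisfy $r_1<\cdots<r_N\leq m$, and
it suffices to prove $r_1\geq2$.

Since $C$ is not closed, some unbounded sequence in $Q$ has convergent image.
Normalizing it and passing to a limit gives $0\neq R\succeq0$, parallel to
$L$ and annihilated by the linear part of $\pi$. Take $X\in Q_1$. Then
$X+R\in Q_1$. If $r_1\leq1$, then $X$ is a multiple of $R$, so $0\in L$ and
$Q$ is a cone. The bounded affine function $\lambda_1\circ\pi$ is then
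constant on $Q$, which is false.
\end{proof}

\subsection*{Dimension ten}

Chains of faces are short in fixed dimension, so a different obstruction is
needed. We first pass from semialgebraic functions to monomials.
Degenerations of this kind were used by Scheiderer \cite{Sch} and by
Bodirsky, Kummer and Thom \cite{BKT} to show that certain sets have infinite
size.

\begin{Lemma}\label{lem:mono}
Let $\mathcal F$ be a set of $t$-tuples of polynomials in $x,y$ which is
stable under $(x,y)\mapsto(\xi x,\eta y)$ for all $\xi,\eta>0$. Let
$G_1,\ldots,G_t\colon\R_{>0}^2\to\R^{m\times m}$ be semialgebraic. Suppose
that for each $f\in\mathcal F$ there is a real matrix $M$ with
$f_i=\|MG_i\|^2$ for all $i$. Then the same holds with the $G_i$ replaced by
suitable finite sums
$$\widehat G_i=\sum_{\gamma\in\Q^2}G_{i,\gamma}\,x^{\gamma_1}y^{\gamma_2},
\qquad G_{i,\gamma}\in\R^{r\times m},\quad r\leq m.$$
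\end{Lemma}

\begin{proof}
Let $U$ be the real vector space spanned by the rows of $(G_1|\cdots|G_t)$.
Call $u\in U$ \textit{negligible} if, for each small $x$, we have $u(x,y)=0$
for all small $y$. Every other $u$ has an \textit{order} $\gamma\in\Q^2$, for
which
$$e=\lim_{x\to0}\lim_{y\to0}x^{-\gamma_1}y^{-\gamma_2}u(x,y)$$
exists and is nonzero. Indeed, the leading exponent of the Puiseux expansion
in $y$ takes finitely many values, each on a semialgebraic set of $x$. So it
is constant for small $x$, and we can expand the leading coefficient in $x$.
Put $\widehat u=e\,x^{\gamma_1}y^{\gamma_2}$.

Orders are compared lexicographically, with $\gamma_2$ first, and define a
filtration of $U$ modulo the negligible elements. For a basis
$u_1,\ldots,u_r$ adapted to this filtration, the $\widehat u_l$ are linearly
independent. Let them be the rows of $(\widehat G_1|\cdots|\widehat G_t)$.

If $u$ has order $\gamma$, then
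$\xi^{-\gamma_1}\eta^{-\gamma_2}u(\xi x,\eta y)$ tends to $\widehat u(x,y)$
as first $\eta\to0$ and then $\xi\to0$. Enumerate $\Q_{>0}^2$. Choose
$\xi_j,\eta_j$ such that, at the first $j$ points $(x,y)$, the rescaled $u_l$
are within $1/j$ of the $\widehat u_l$, and $u(\xi_jx,\eta_jy)=0$ for all
negligible $u$. Let $(G_1^{(j)}|\cdots|G_t^{(j)})$ have the rescaled $u_l$ as
its rows.

Let $f\in\mathcal F$. The hypothesis for $f(x/\xi_j,y/\eta_j)$ gives a matrix
$M_j$ with $f_i=\|M_jG_i^{(j)}\|^2$ at these $j$ points, and we may take
$M_j$ to be square. The $\widehat u_l$ are already independent on finitely
many rational points, so the $M_j$ are bounded. An accumulation point $M$
satisfies $f_i=\|M\widehat G_i\|^2$ at all rational points, and hence
everywhere.
\end{proof}

Consider the three-dimensional convex body
$$P=\{(p,q,w)\geq0\mid p+q\leq1,\ w^3\leq pq(1-p-q)\}.$$
It has size at most $6$, by the usual description of geometric means
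\cite{BN}: a point lies in $P$ if and only if there are $u,v$ with
$$\begin{pmatrix}p&u\\u&q\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}1-p-q&v\\v&w\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}u&w\\w&v\end{pmatrix}\succeq0.$$
For $\theta>0$ we embed it linearly into $\R^{10}$ as
$$P_\theta=\{(p,\theta p,\theta^2p,\theta^3p,\ q,\theta q,\theta^2q,
\theta^3q,\ w,\theta^2w)\mid(p,q,w)\in P\}.$$

\begin{Prop}\label{prop:linear}
For distinct $\theta_1,\ldots,\theta_t>0$, the set
$C=\conv(P_{\theta_1}\cup\cdots\cup P_{\theta_t})$ has size at least $t$.
\end{Prop}

\begin{proof}
Let $C=\pi(L\cap\Sp^m)$ with $m$ minimal. For $c>\max_i\theta_i$ put
$a_i=c+\theta_i$ and $b_i=c-\theta_i$. Then $a_i^2b_i$ and $a_ib_i^2$ are
cubic in $\theta_i$, and $a_ib_i=c^2-\theta_i^2$. So for all $\xi,\eta>0$
there is an affine function $\ell$ on $\R^{10}$ whose restriction to each
$P_{\theta_i}$ is
$$(1-p-q)+\xi^2\eta\,a_i^2b_i\,p+\xi\eta^2a_ib_i^2\,q-3\xi\eta\,a_ib_i\,w.$$
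By the inequality of arithmetic and geometric means, $\ell\geq0$ on $C$.

For $x,y>0$ put $g=1+x^2y+xy^2$. Let $z_i(x,y)\in P_{\theta_i}$ correspond to
$(p,q,w)=(x^2y,xy^2,xy)/g$. With Motzkin's polynomial
$\phi=1+x^2y+xy^2-3xy$ we have
$$g\cdot\ell(z_i(x,y))=\phi(\xi a_ix,\eta b_iy).$$
Since $\phi(1,1)=0$, the minimum of $\ell$ on $C$ is $0$. Choose preimages
$X_i(x,y)\in L\cap\Sp^m$ of $z_i(x,y)$ semialgebraically. By
\eqref{eq:dual},
$$\phi(\xi a_ix,\eta b_iy)=\|Y^{1/2}(gX_i)^{1/2}\|^2,$$
where $Y$ depends only on $c,\xi,\eta$. Lemma \ref{lem:mono} now yields
$\widehat G_i$ with $r\leq m$ rows, independent of $c$, and matrices $M_c$
with
$$\phi(a_ix,b_iy)=\Big\|\sum\nolimits_\gamma M_cG_{i,\gamma}\,
x^{\gamma_1}y^{\gamma_2}\Big\|^2\qquad(i=1,\ldots,t).$$

We apply the Newton polygon argument of \cite{Rez}. If $\gamma$ is a vertex
of the convex hull of the exponents with $M_cG_{i,\gamma}\neq0$, then the
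exponent $2\gamma$ occurs on the right with positive coefficient. So
$M_cG_{i,\gamma}=0$ for all $\gamma$ outside of
$$\Delta=\conv\{(0,0),(1,\tfrac12),(\tfrac12,1)\},$$
and we delete these terms from $\widehat G_i$. Put
$H_i(c)=\widehat G_i(1/a_i,1/b_i)$. Comparing constant terms, and using
$\phi(1,1)=0$, we obtain for all $i$ and $c$
\begin{equation}\label{eq:kernel}
M_cG_{i,0}\neq0,\qquad M_cH_i(c)=0.
\end{equation}

Now regard $c$ as a variable, and let $d$ be a common denominator of all
exponents. The entries of the $H_i$ lie in the field of algebraic functions
$$E=\mathbb C(c)\big(a_1^{1/d},b_1^{1/d},\ldots,a_t^{1/d},b_t^{1/d}\big).$$
The $a_i,b_i$ are $2t$ distinct monic linear polynomials. By Kummer theory,
the Galois group of $E$ over $\mathbb C(c)$ multiplies the $2t$ generators
independently by arbitrary $d$-th roots of unity.

Assume $t>m$, and let $W_i\subseteq E^r$ be the column space of $H_i$. For
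reasons of dimension, some $W_j$ is contained in $W=\sum_{i<j}W_i$. The
subgroup which moves only $a_j^{1/d}$ and $b_j^{1/d}$ fixes $H_i$ for $i<j$,
so it preserves $W$. The average of $H_j$ over this subgroup is $G_{j,0}$,
because $\Delta\cap\Z^2=\{0\}$. Hence $G_{j,0}=\sum_{i<j}H_iZ_i$ with
matrices $Z_i$ over $E$. Evaluating at a real $c>\max_i\theta_i$ at which no
$Z_i$ has a pole, and multiplying by $M_c$, contradicts \eqref{eq:kernel}.
\end{proof}

\begin{Rem}
Galois conjugates of zeros also appear in Scheiderer's work on rational sums
of squares \cite{SchQ}, where they rule out certificates over $\Q$. Here we
use $t$ independent field extensions, and each of them forces one more
dimension.
\end{Rem}

\begin{Thm}\label{thm:ten}
For every $\epsilon>0$ there is $k_0$ such that
$$(1-\epsilon)\sum\nolimits_ik_i\ \leq\ m_n(k_1,\ldots,k_t)\ \leq\
(1+\epsilon)\sum\nolimits_ik_i$$
for all $n\geq10$, all $t$ and all $k_1,\ldots,k_t\geq k_0$. The lower bound
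holds already for compact sets.
\end{Thm}

\begin{proof}
The upper bound follows from Proposition \ref{prop:upper}. Let $\sigma(q)$ be
the largest size of a convex hull of $q$ distinct sets $P_\theta$. The
function $\sigma+3$ is subadditive by Proposition \ref{prop:upper}. So
$\gamma=\lim_q\sigma(q)/q$ exists by Fekete's lemma, and $\gamma\geq1$ by
Proposition \ref{prop:linear}.

We may assume $\epsilon<1$. Put $\delta=\epsilon/3$ and
$q_i=\lfloor k_i/((1+\delta)\gamma)\rfloor$. If $k_0$ is large in terms of
$\epsilon$, then $\sigma(q_i)\leq k_i$ for all $i$, and $q=\sum_iq_i$
satisfies
$$\sigma(q)\geq(1-\delta)\gamma q\geq\sum\nolimits_i
\big((1-2\delta)k_i-\gamma\big)\geq(1-\epsilon)\sum\nolimits_ik_i.$$
Take $q$ sets $P_\theta$ whose convex hull has size $\sigma(q)$, and divide
them into groups of $q_1,\ldots,q_t$ sets. The convex hulls of the groups are
the required $S_i$.
\end{proof}

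\subsection*{The plane}

Fix $k$. From now on, all constants in $O(\cdot)$ and $\asymp$ depend only on
$k$. A set or function is \textit{tame} if it is semialgebraic and described
by $O(1)$ polynomials of degree $O(1)$ in $O(1)$ variables, with arbitrary
real coefficients. By quantifier elimination, anything defined from tame
objects by a formula of length $O(1)$ is tame.

We need Szemer\'edi's bound for Davenport--Schinzel sequences \cite{Sze}: a
sequence in $t\geq2$ symbols with no equal neighbours, whose alternating
subsequences $i,j,i,j,\ldots$ have length $O(1)$, has length $O(t\log^*t)$.
Here $\log^*$ is the iterated logarithm. Suppose that $t$ tame functions on
an interval take values in $\R$, or in lexicographically ordered $\R^2$.
Recording the least index at which the maximum is attained, we see that the
interval splits into $O(t\log^*t)$ intervals and points, on each of which one
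fixed function is maximal. We call this the \textit{envelope bound}.

\begin{Lemma}\label{lem:norms}
Let $\|\cdot\|_\sigma$ be a tame family of norms, where $\sigma$ ranges over
a compact interval in $\R_{>0}$. Assume that $\|m\|_\sigma$ is nondecreasing
and $\|m\|_\sigma/\sigma$ is nonincreasing in $\sigma$, for each vector $m$.
Then the interval is a union of $O(1)$ compact intervals, on each of which
there is a fixed basis $(e_l)$ with
$$\Big\|\sum\nolimits_lm_le_l\Big\|_\sigma\asymp
\sum\nolimits_l|m_l|\sigma^{\theta_l},\qquad
\theta_l\in[0,1]\cap\tfrac1d\Z.$$
The integer $d\geq1$ depends only on $k$.
\end{Lemma}

\begin{proof}
Call an interval \textit{short} if the ratio of its endpoints is $O(1)$. We
first note:
\begin{itemize}
\item[$(*)$] The domain of a tame function $f$ of $\sigma>0$ splits into
$O(1)$ intervals, each of which is short or satisfies
$|f|\asymp c\sigma^\theta$, with $c\geq0$ and with $\theta$ in a fixed finite
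subset of $\Q$.
\end{itemize}
Indeed, $p(\sigma,f(\sigma))=0$ for a nonzero polynomial $p$ of degree
$O(1)$. Subdivide so that on each interval either $f=0$, or $f\neq0$ and the
same two terms of this sum are largest in absolute value. These two terms are
comparable. If they involve the same power of $f$, the interval is short.
Otherwise we can solve for $|f|$.

We now use induction on the dimension. Choose $e_1\neq0$ and apply $(*)$ to
the continuous function $\|e_1\|_\sigma$. By the monotonicity assumptions,
exponents outside $[0,1]$ occur only on short intervals, and on those we can
use the exponent $0$. So after subdividing and scaling,
$\|e_1\|_\sigma\asymp\sigma^{\theta_1}$. After subdividing again, there are
$e_2,e_3,\ldots$ which give a basis as required for the quotient norms modulo
$\R e_1$.

It suffices to find, for each $l\geq2$, a constant $c$ with
$\|e_l+ce_1\|_\sigma=O(\sigma^{\theta_l})$, and to replace $e_l$ by
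$e_l+ce_1$. The upper estimate is then clear. The quotient norm bounds
$|m_l|\sigma^{\theta_l}$ for $l\geq2$, and the triangle inequality then
bounds $|m_1|\sigma^{\theta_1}$.

Let $f(\sigma)$ be the least minimizer of $c\mapsto\|e_l+ce_1\|_\sigma$, and
put $\delta=\theta_l-\theta_1$. The minimum is $O(\sigma^{\theta_l})$, so
$$|f(\sigma)-f(\sigma')|=O(\sigma^\delta)\qquad
(\sigma\leq\sigma'\leq2\sigma).$$
We need a constant $c$ with $f-c=O(\sigma^\delta)$. If $\delta\neq0$, take
the value of $f$ at the endpoint where $\sigma^\delta$ is smallest, and sum a
geometric series.

If $\delta=0$, let $c$ be the value at the left endpoint and put $g=f-c$.
This function varies by $O(1)$ on short intervals. Apply $(*)$ to $g$, and
consider an interval with $|g|\asymp c'\sigma^\theta$, $\theta\neq0$. Unless
it is short, each of its points $\sigma$ has a partner $\sigma'\asymp\sigma$
such that one of $|g(\sigma)|,|g(\sigma')|$ is at least twice the other. This
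forces $g(\sigma)=O(1)$. So $\sup|g|=O(1+\inf|g|)$ holds on each interval
from $(*)$. Passing through these $O(1)$ intervals from left to right gives
$g=O(1)$.
\end{proof}

\begin{Lemma}\label{lem:colour}
Let $\mu_b,\nu_b>0$ for $b=1,\ldots,B$. Then $\{1,\ldots,B\}$ splits into
$O(\log^3(2B))$ classes with the following property. For each class one of
the expressions
$$\mu_a\nu_a,\qquad\mu_a\nu_b,\qquad\mu_b\nu_b$$
can be chosen such that, for all $a<b$ in the class, it is at most
$\mu_j\nu_{j'}$ for some $a<j<j'<b$.
\end{Lemma}

\begin{proof}
Let $\mathcal B$ be a set of indices and $\phi$ a real function on it. Say
that a subset has \textit{type 1} if for all $a<b$ in it there is
$h\in\mathcal B$ with $a<h<b$ and $\phi_h\geq\phi_a$. Define \textit{type 2}
in the same way, with $\phi_h\geq\phi_b$. We claim that $\mathcal B$ splits
into $O(\log(2B))$ subsets, each of one of these types.

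To see this, number $\mathcal B$ consecutively, break ties, and add the value
$\infty$ at both ends. Let $l_a$ and $r_a$ be the distances from $a$ to the
nearest larger value on the left and on the right. If $a<b<a+r_a$, then
$l_b+r_b\leq r_a$. Group the indices with $r_a\leq l_a$ according to
$\lfloor\log_2r_a\rfloor$. For $a<b$ in one group we cannot have
$2r_b\leq r_a$, so $a+r_a\leq b$. Taking every other element splits the group
into two sets of type 1. The indices with $l_a<r_a$ give sets of type 2 in
the same way.

Apply the claim to $\mu$ and to $\nu$ on $\{1,\ldots,B\}$, and let
$\mathcal B$ be a set of the common refinement. We split $\mathcal B$ once
more by the claim. For $a<b$ in a resulting class, let $h\in\mathcal B$ be
the index between them which the claim provides.
\begin{itemize}
\item If $\mathcal B$ has type 1 for $\mu$, use $\phi=\nu$. Take $j'=h$, and
$a<j<h$ with $\mu_j\geq\mu_a$.
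\item Otherwise, if $\mathcal B$ has type 2 for $\nu$, use $\phi=\mu$. Take
$j=h$, and $h<j'<b$ with $\nu_{j'}\geq\nu_b$.
\item Otherwise $\mathcal B$ has type 2 for $\mu$ and type 1 for $\nu$. Use
$\phi=\mu\nu$. Take $a<j<h<j'<b$ with $\mu_j\geq\mu_h$ and
$\nu_{j'}\geq\nu_h$.
\end{itemize}
In each case $\mu_j\nu_{j'}$ dominates one of the three expressions, and
which one depends only on the class.
\end{proof}

For a function $\Phi(y,x)\geq0$, let $\prk\Phi$ be the least $m$ such that
$\Phi(y,x)=\langle X(y),Y(x)\rangle$ with $X(y),Y(x)\in\Sp^m$. Direct sums
and tensor products show that $\prk$ is subadditive and submultiplicative.
Moreover, $\prk(\psi^2)$ is at most the ordinary rank of $\psi$.

The next proof lets well separated parts of the boundary share their
variables, and then compensates for the resulting error. For polygons this
strategy goes back to \cite{Shi,KSZ}. Lemma \ref{lem:norms} and the identity
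\eqref{eq:share} below are what make it work for curved sets. The nearly
orthogonal vectors in Step 4 are the fingerprints of \cite{BCWW}.

\begin{Prop}\label{prop:compact}
Let $S_1,\ldots,S_t\subseteq\R^2$, $t\geq2$, be nonempty compact sets of size
at most $k$. Then their convex hull $K$ has size $O(\sqrt t\log^{3.6}t)$.
\end{Prop}

\begin{proof}
Let $h_i$ and $h=\max_ih_i$ be the support functions of $S_i$ and $K$. We use
the factorization method of \cite{GPT}. Suppose that
$$h(e)-z\cdot e=\langle X(z),Y(e)\rangle,\qquad X(z),Y(e)\in\Sp^m,$$
for all $z\in K$ and all $e$ on the boundary of $[-1,1]^2$. Then $K$ is the
set of all $z$ for which these equations have a solution $X\succeq0$, and
they determine $z$ as an affine function of $X$. So $\xc(K)\leq m$.

By symmetry it is enough to treat the side $e=(x,1)$, $|x|\leq1$. Put
$$F(x)=h(x,1),\qquad D(y,x)=F(x)-xy-\min_{|x'|\leq1}(F(x')-x'y).$$
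Then $h(e)-z\cdot e$ is $D(z_1,x)$ plus a nonnegative function of $z$. So we
have to bound $\prk D$, with $y$ in a compact interval.

\smallskip
\textit{Step 1: Pieces and blocks.}
Divide $[-1,1]$ into the least possible number $T$ of intervals, called
\textit{pieces}, on each of which $F=h_i(\cdot,1)$ for some $i$. By the
envelope bound, $T=O(t\log^*t)$. On each piece $I=[l,r]$ we have
\begin{equation}\label{eq:local}
D(y,x)=\|M(y)G(x)\|^2
\end{equation}
with square matrices of size $k+2$, where $G$ is tame and bounded. Indeed,
\eqref{eq:dual} gives a tame bounded function $Y(x)\succeq0$ with
$F(x)-z\cdot(x,1)=\langle X,Y(x)\rangle$ whenever $X$ is a preimage of
$z\in S_i$. For each $y$, the minimax theorem gives $z\in S_i$ such that the
affine function $D(y,x)-F(x)+z\cdot(x,1)$ is nonnegative on $I$. So we can
take $G=\diag(Y(x),x-l,r-x)^{1/2}$, padded with zeros if necessary. In
particular we may assume $T\geq2$.

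Let $2\leq s\leq T$. Group the pieces into $B\leq T/s$ consecutive
\textit{blocks} $I_b=[x_{b-1},x_b]$, each of between $s$ and $2s$ pieces. The
function $F$ is not affine on a block, since by convexity of the $h_i$ its
pieces could otherwise be merged. So there are $y_0<\cdots<y_B$ with
$D(y_b,x_b)=0$, and we can choose $[y_0,y_B]$ to contain all relevant $y$.
Put
$$J_b=[y_{b-1},y_b],\qquad\mu_b=y_b-y_{b-1},\qquad\nu_b=x_b-x_{b-1}.$$
When we split a domain, common endpoints are assigned to one interval only.
Expanding the definition shows that for every $j$
\begin{equation}\label{eq:three}
D(y,x)=D(y,x_j)+(y_j-y)(x-x_j)+D(y_j,x).
\end{equation}
Take $j=b-1$ or $j=b$. It follows that for $y\notin J_b$, the function
$D(y,\cdot)$ on $I_b$ is a nonnegative combination of the five nonnegative
functions
\begin{equation}\label{eq:five}
1,\quad x-x_{b-1},\quad x_b-x,\quad D(y_{b-1},x),\quad D(y_b,x).
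\end{equation}

Apply Lemma \ref{lem:colour} to the blocks, both in the given and in the
reverse order. The common refinement has $O(\log^6T)$ classes. By
\eqref{eq:five}, the rectangles $J_a\times I_b$ with $a,b$ in different
classes contribute at most $5B$ to $\prk D$. Fix a class $\mathcal C$, and
from now on restrict all functions to the union of the $J_a\times I_b$ with
$a,b\in\mathcal C$. We will show that there
\begin{equation}\label{eq:goal}
\prk D=O(|\mathcal C|+s\log T).
\end{equation}
Summing over the classes gives $O(T/s+s\log^7T)$. For a suitable $s$ this is
$O(\sqrt T\log^{3.5}T)$, which proves the proposition. Let $\chi$ be $0$ on
the rectangles with $a=b$, and $1$ on the others.

\smallskip
\textit{Step 2: A majorant.}
We construct $N=\alpha(y)u(x)+\beta(y)v(x)$ such that
\begin{equation}\label{eq:major}
D\leq N\ \text{ where }\chi=0,\qquad\chi(3D-N)\geq0,\qquad
\prk\big(\chi(3D-N)\big)\leq7|\mathcal C|.
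\end{equation}
The four factors will be positive, bounded and bounded away from zero, and
$u,v$ will be tame on each piece.

For $y\in J_b$ the function $D(y,\cdot)$ has a zero $x_y\in I_b$. For
$x_{b-1}\leq x\leq x_y$ we have $D(y,x)=\int_x^{x_y}(y-F')$. Since
$y_{b-1}\leq F'\leq y_b$ on $I_b$, and $F'\leq y$ to the left of $x_y$, this
is at most each of
$$D(y,x_{b-1})\cdot1,\qquad(y-y_{b-1})\cdot(x_b-x),\qquad1\cdot D(y_b,x).$$
Define $\alpha$ on $J_b$ and $u$ on $I_b$ as the two factors of the first,
second or third product, according to the expression chosen for $\mathcal C$
in Lemma \ref{lem:colour}. Put $\bar u=\sup_{I_b}u$. We claim that for
$y\in J_a$, $a\neq b$, the function $D-\alpha u$ on $I_b$ is a nonnegative
combination of the functions \eqref{eq:five} and $\bar u-u$.

If $a>b$, use \eqref{eq:three} with $j=b$. We can subtract $\alpha u$ from
the first, second or third term respectively, because
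$D(y,x_b)\geq D(y,x_{a-1})$ and $y-y_b\geq y-y_{a-1}$. If $a<b$, then
$\alpha(y)\bar u$ is at most $\mu_a\nu_a$, $\mu_a\nu_b$ or $\mu_b\nu_b$
respectively. With $j,j'$ from Lemma \ref{lem:colour}, identity
\eqref{eq:three} gives
$$D(y,x_{b-1})\geq(y_j-y)(x_{b-1}-x_j)\geq\mu_j\nu_{j'}\geq\alpha(y)\bar u.$$
Now expand $D(y,x)$ by \eqref{eq:three} at the index $b-1$, and write
$-\alpha u=-\alpha\bar u+\alpha(\bar u-u)$. This proves the claim.

The reflection $(y,x)\mapsto(-y,-x)$ reverses the order of the blocks, and
gives $\beta,v$ with the same properties for $x\geq x_y$. So the analogue of
\eqref{eq:major} holds for $2D-N$, using the seven functions \eqref{eq:five},
$\bar u-u$ and $\bar v-v$. For $a\neq b$, the constant term in the expansions
of $D(y,\cdot)$ just used is at least $\min_{j,j'}\mu_j\nu_{j'}>0$. Thus for
small $\epsilon>0$ also $D-\epsilon(\alpha+u+\beta+v+2\epsilon)$ is a
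nonnegative combination of the seven functions. Adding $\epsilon$ to each of
$\alpha,u,\beta,v$ gives \eqref{eq:major}.

\smallskip
\textit{Step 3: Common weights.}
For $\theta\in[0,1]$ put
$$c_\theta(y)=\sqrt{\alpha^{1-\theta}\beta^\theta},\qquad
w_\theta(x)=\sqrt{u^{1-\theta}v^\theta},\qquad\tau(x)=\sqrt{v/u}.$$
Consider \eqref{eq:local} on a piece $I\subseteq I_b$, for $y\in J_b$. On row
vectors $m$, modulo those with $mG\equiv0$, we have the tame family of norms
$$\|m\|_\sigma=\sup_{x\in I}\frac{\|mG(x)\|}{\sqrt{u(x)}+\sqrt{v(x)}/\sigma}.$$
It satisfies the hypotheses of Lemma \ref{lem:norms}. So $I$ splits into
$O(1)$ subsets, called \textit{cells}, on each of which $\tau$ stays in one
interval $[\sigma_0,\sigma_1]$ from that lemma. On a cell,
$$\|e_lG(x)\|\leq2\sqrt{u(x)}\,\|e_l\|_{\tau(x)}=O(w_{\theta_l}(x)).$$
Let $m=\sum_lm_le_l$ be a row of $M(y)$. Since $D\leq N$, we have
$\|m\|_\sigma\leq\max(\sqrt\alpha,\sigma\sqrt\beta)$. We use this for the
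point $\sigma\in[\sigma_0,\sigma_1]$ nearest to $\sqrt{\alpha/\beta}$, and
obtain
$$\begin{array}{lll}
m_l=O(c_{\theta_l}),&e_lG=O(w_{\theta_l})&
\text{if }\sigma_0\leq\sqrt{\alpha/\beta}\leq\sigma_1,\\[3pt]
\sigma_1^{\theta_l}m_l=O(c_0),&\sigma_1^{-\theta_l}e_lG=O(w_0)&
\text{if }\sqrt{\alpha/\beta}>\sigma_1,\\[3pt]
\sigma_0^{\theta_l-1}m_l=O(c_1),&\sigma_0^{1-\theta_l}e_lG=O(w_1)&
\text{if }\sqrt{\alpha/\beta}<\sigma_0.
\end{array}$$
The three cases depend only on $y$. So for $y\in J_b$ and $x$ in a fixed
cell, every entry of $M(y)G(x)$ is a sum of $O(1)$ products $f(y)g(x)$, each
with $f=O(c_\theta)$ and $g=O(w_\theta)$ for some
$\theta\in[0,1]\cap\frac1d\Z$.

Number the $O(s)$ cells in each block, and let $Z_i$ be the union of the
$i$-th cells of all blocks in $\mathcal C$. After adding zero terms, the same
list of exponents $\theta_1,\ldots,\theta_q$, with $q=O(1)$, serves for all
entries and all cells. Hence, where $\chi=0$, the function $D$ is a sum of
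$(k+2)^2$ squares $\phi^2$, each with
$$\phi=\sum_{l=1}^q\omega_l\xi_l,\qquad
\omega_l=A\,c_{\theta_l}(y)w_{\theta_l}(x),\qquad
\xi_l=q^{-1/2}f_{il}(y)g_l(x)\quad(x\in Z_i).$$
Here $A=O(1)$ is a common constant and $|f_{il}|,|g_l|\leq1$. We put
$f_{il}=0$ on $J_b$ if $I_b$ has no $i$-th cell. These formulas then define
$\phi$ also where $\chi=1$.

\smallskip
\textit{Step 4: Sharing the variables.}
Choose unit vectors $n_b$, $b\in\mathcal C$, in dimension $O(\log T)$, whose
pairwise inner products are at most a small constant in absolute value.
Normalized random sign vectors will do. Put $\kappa=n_a\cdot n_b$ on
$J_a\times I_b$. We choose the constant such that
$$\lambda:=\tfrac14(k+2)^2A^2\kappa^2\leq\tfrac1{3q}\qquad
\text{where }\chi=1.$$
Since $\kappa=1$ where $\chi=0$, expanding the right hand side proves
\begin{equation}\label{eq:share}
(1-\chi)\phi^2+\frac{\chi\kappa^2}4\sum_l\omega_l^2
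=\sum_l\Big(\frac{\chi\kappa\omega_l}2-\kappa\phi\xi_l\Big)^2
+(\kappa\phi)^2\Big(1-\sum_l\xi_l^2\Big).
\end{equation}
For $x$ in a fixed block, $\chi\kappa$ depends only on $y$. So
$\chi\kappa\omega_l$ has rank at most $|\mathcal C|$. For $x$ in a fixed
$Z_i$, the functions $\kappa\phi$ and $\kappa\phi\xi_l$ have rank
$O(\log T)$. There we also have $\prk(1-\sum_l\xi_l^2)\leq2q$, because
$1-f^2g^2=(1-f^2)+f^2(1-g^2)$. There are $O(s)$ sets $Z_i$, so
\eqref{eq:share} has $\prk=O(|\mathcal C|+s\log T)$. Summing over the
$(k+2)^2$ functions $\phi$, we get the same bound for
$$\Phi=(1-\chi)D+\chi\lambda\sum_lN_l,\qquad
N_l=(\alpha u)^{1-\theta_l}(\beta v)^{\theta_l}.$$

What is left is
$$D-\Phi=\chi\Big(D-\frac N3\Big)+\chi\Big(\frac13-q\lambda\Big)N
+\chi\lambda\sum_l(N-N_l).$$
The first term is covered by \eqref{eq:major}, and $\prk N\leq2$. Further,
$N-N_l$ is a nonnegative binary form of degree $2d$ in $(\alpha u)^{1/(2d)}$
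and $(\beta v)^{1/(2d)}$. It is therefore a sum of two squares of functions
of rank at most $d+1$. The coefficients $\chi(\frac13-q\lambda)$ and
$\chi\lambda$ are nonnegative, and depend only on $y$ for $x$ in a fixed
block. So $\prk(D-\Phi)=O(|\mathcal C|)$, and \eqref{eq:goal} follows.
\end{proof}

\begin{Thm}\label{thm:plane}
For every $k$ there is a constant $c_k$ such that, for all $t\geq2$ and all
nonempty $S_1,\ldots,S_t\subseteq\R^2$ of size at most $k$,
$$\xc\big(\conv(S_1\cup\cdots\cup S_t)\big)\leq c_k\sqrt t\,\log^4t.$$
\end{Thm}

\begin{proof}
We intersect the $S_i$ with the four closed quadrants. By Proposition
\ref{prop:upper} it suffices to treat one of them, say the positive one.
There the projective map $z\mapsto z/(1+z_1+z_2)$ has bounded image and
commutes with convex hulls. Both this map and its inverse amount to taking a
section of a conic hull, so they raise sizes by at most $2$. We may thus
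assume that the $S_i$ are bounded.

Let $C$ be the convex hull, $K$ its closure and $h$ its support function. We
can assume that $K$ has interior points, since intervals have size $O(1)$. By
\eqref{eq:dual}, taking the polar of a bounded set within its affine hull,
about a relative interior point, raises the size by at most one. Doing this
twice shows that the closures of the $S_i$ have size $O(1)$. So by
Proposition \ref{prop:compact}, any convex hull of $O(t\log^*t)$ points, with
or without $K$, has size $O(\sqrt t\log^4t)$. Call sets of this size
\textit{small}. It suffices to write $C$ as a union of $O(1)$ small sets.

For a unit vector $e$, let $\epsilon_i(e)$ be $1$ if $z\cdot e$ attains its
supremum $h_i(e)$ on $S_i$, and $0$ otherwise. Apply the envelope bound to
the pairs $(h_i,\epsilon_i)$, and subdivide each interval $O(1)$ times. We
obtain $O(t\log^*t)$ directions which cut the circle into open arcs $E$ of
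length less than $\pi$. On each arc $h$ is analytic, and is attained on $C$
either everywhere or nowhere. For $e\in E$, the face of $K$ in direction $e$
is the point $\nabla h(e)$. By convexity and analyticity, $\nabla h$ is
constant or injective on $E$. If it is constant, its value also lies in the
face belonging to an endpoint of $E$. Call $E$ \textit{good} if $h$ is
attained and $\nabla h$ is injective on $E$. Then $C$ is the union of
\begin{itemize}
\item[(i)] $\inte K$ and the curves $\nabla h(E)$ for the good arcs $E$,
\item[(ii)] $O(t\log^*t)$ open segments, lying in distinct edges of $K$,
\item[(iii)] $O(t\log^*t)$ points, whose convex hull is a small subset of $C$.
\end{itemize}

For each good $E$, intersect the supporting lines of $K$ belonging to its two
endpoints. Let $Q$ be the convex hull of $K$ and these intersection points.
The support function of $Q$ exceeds $h$ exactly on the good arcs. So (i) is
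the set $K\cap\inte Q$. It is small by Remark \ref{rem:open}, since
$\inte Q=[\{z\},Q)$ for any interior point $z$.

Finally, divide the segments (ii) into three groups, such that the edges
belonging to one group are pairwise disjoint. For a nonempty group, let $A$
be the convex hull of the midpoints of its segments, and $A'$ that of their
endpoints. The set $[A,A')\subseteq K$ is small and contains the segments. A
supporting line of $K$ which meets $[A,A')$ also meets $A$, and so carries
one of the segments. It intersects $A$ in the midpoint and $A'$ in the
closure of that segment. Hence $[A,A')$ contains no further boundary points
of $K$, and lies in $C$.
\end{proof}

\begin{Ex}
The skew half-lines $S_1=\{(1,x,0)\mid x\geq0\}$ and
$S_2=\{(0,0,y)\mid y\geq0\}$ have size $1$. Their convex hull is
$$\left\{(\lambda,x,y)\in\R^3\ \middle|\ x\geq0,\ y\geq0,\ \exists r\colon
\begin{pmatrix}\lambda&0&x\\0&1-\lambda&y\\x&y&r\end{pmatrix}\succeq0
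\right\}.$$
This description has size $5$, and by the proof of Theorem \ref{thm:exact}
there is no smaller one.
\end{Ex}

\end{document}
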